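# Symmetry Characterizes the Models with Tractable Recursive Interpretability Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Arenas et al. proposed measuring the interpretability of a class of models by the cost of evaluating a declarative query language over it. They introduced the logic FOIL for this purpose, and argued that a practical language also needs recursion and counting, for instance to express SHAP scores. We determine exactly when this extended language can be evaluated in polynomial time. The answer covers every class of Boolean models, under any representation. Two fixed FOIL queries must be tractable, and for each $k$ the models must have only polynomially many $k$-tuples of instances up to symmetry. Such models are additive: they aggregate small disjoint groups of features by counting. Sufficiency is unconditional, and follows from an algorithm that discovers the symmetries of a model through the two queries. Necessity holds if exponential time requires exponential-size circuits, and we prove that it fails otherwise.

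## 1 Introduction

**Context.** One way to make interpretability precise is to ask how hard it is to answer questions about a model [5]. No short list of questions suits every user, so Arenas et al. [2] proposed to use a whole query language. Their logic FOIL is first-order logic over partial instances. They proved that it is NP-hard over decision trees, and tractable over complete ordered binary decision diagrams (OBDDs) of bounded width.

FOIL was meant as a core for richer languages. It cannot express minimum sufficient reasons, and yet it is hard for every level of the polynomial hierarchy over decision trees [3]. Later designs, most recently ExplAIner [4], restrict the syntax so that evaluation needs only a few calls to a SAT solver. Much less is known about restricting the models. To our knowledge, no structural condition has been shown to be necessary and sufficient for the tractability of FOIL or of an extension of it.

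**Our proposal.** Arenas et al. close their paper by calling for an extension of FOIL with recursion and counting. They also ask what could make a logical language tractable over non-symbolic models. We address both points through one question: *over which classes of models is the extended language tractable?* We allow all classes, whether they consist of trees, diagrams or neural networks, and we assume no closure properties.

**Theoretical contributions.** Our main result (Theorem 4) is that tractability is equivalent to two conditions. The first is that the models have *few orbits*: for each $k$, there are polynomially many $k$-tuples of instances, up to permutations of the features that preserve the model. The second is that two fixed FOIL queries are tractable. One classifies an instance, and the other asks whether two partial instances leave the same residual model.

***Symmetry is necessary.*** A class with too many orbits has an intractable query, however its models are represented (Theorem 1). This uses the hardness assumption of Impagliazzo and Wigderson [13], and is in fact equivalent to it (Proposition 2).

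***Symmetry forces additivity.*** A model with few orbits is a function of a sum over small disjoint groups of features, and this sum takes polynomially many values (Theorem 2).

***Symmetry is sufficient, even when it is hidden.*** Every query can be evaluated in time polynomial in the number of orbits, with access to the model only through the two fixed queries (Theorem 3).

**Earlier ideas.** Exploiting a known symmetry group is familiar from lifted probabilistic inference [16]. Here the group is unknown, and we also prove a converse. Abiteboul and Vianu [1] related the power of fixed-point logic to the number of tuples it can tell apart. On general structures the logic cannot separate all orbits [7]. We show that it can on the structures of FOIL, by an induction over restrictions reminiscent of Luks's algorithm for hypergraph isomorphism [14]. Our group-theoretic lemma adapts the coloring method of Duyan, Halasi and Maróti [8], and we enumerate orbits by the method of Schmalz [17].

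## 2 A Logic with Recursion and Counting

**Background.** Let $V=\{1,\dots,n\}$ be the set of features, with $n\ge1$. An *instance* is an element of $\{0,1\}^n$, which we identify with a subset of $V$. A *partial instance* is an element of $\{0,1,\bot\}^n$. For partial instances, $\mathbf e\subseteq\mathbf e'$ means that $\mathbf e'$ agrees with $\mathbf e$ wherever $\mathbf e$ is not $\bot$. Logarithms are in base 2.

**Models.** A *model* $\mathcal M$ is a string that represents a function $\{0,1\}^n\to\{0,1\}$, together with $n$ in unary. Its total length is $|\mathcal M|$. A *class* $\mathcal C$ is any set of models, under any convention for what the strings represent.

**The logics.** FOIL [2] is first-order logic over the partial instances of dimension $n$. Its predicates are $\subseteq$ and $\mathrm{Pos}$, which holds of the instances classified as 1.

The logic $\mathrm{FOIL}^{\mu}$ adds recursion in the form of inflationary fixed points. A formula $\varphi(R,\bar x)$ defines the relation obtained by starting from $R=\emptyset$ and repeatedly adding all tuples that satisfy $\varphi$. Fixed points can be nested and can have parameters.

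The logic $\mathrm{FOIL}^{\mu\Sigma}$ also has numerical terms, as do query languages for neural networks [10]. Terms are built from rational constants and indicators $[\varphi]$ by addition, multiplication, division (with $a/0=0$), and summation $\sum_x$ over all partial instances. A comparison of two terms is a formula.

**Evaluation problem.** For a fixed formula $\varphi(x_1,\dots,x_k)$, the problem $\mathrm{Eval}(\varphi,\mathcal C)$ receives $\mathcal M\in\mathcal C$ and partial instances $\mathbf e_1,\dots,\mathbf e_k$, and asks whether $\mathcal M\models\varphi(\mathbf e_1,\dots,\mathbf e_k)$. If it can be solved in polynomial time, then $\varphi$ is *tractable over* $\mathcal C$. A logic is tractable over $\mathcal C$ if all its formulas are.

**Orbits.** For a permutation group $G$, let $\mathrm{orb}_k(G)$ be its number of orbits on $k$-tuples of subsets of its domain. Stabilizers are denoted by subscripts. If $\bar P$ is a tuple of $j$ sets, then prefixing tuples with $\bar P$ shows that
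$$\mathrm{orb}_k(G_{\bar P})\le \mathrm{orb}_{k+j}(G).\tag{1}$$
Let $\mathrm{Aut}(\mathcal M)$ be the group of permutations of the features that preserve the function computed by $\mathcal M$. We write $\mathrm{orb}_k(\mathcal M)$ for $\mathrm{orb}_k(\mathrm{Aut}(\mathcal M))$.

**Definition 1.** A class $\mathcal C$ has *few orbits* if for every $k$ there is a $c$ such that $\mathrm{orb}_k(\mathcal M)\le|\mathcal M|^c$ for all $\mathcal M\in\mathcal C$.

## 3 Expressing Properties in the Logic

**Residual models.** Let $\mathrm{Full}(x)$ say that $x$ is maximal under $\subseteq$. Let $\mathrm{Atom}(a)$ say that exactly one element lies properly below $a$, so that $a$ defines a single feature. This feature is defined in $x$ precisely when
$$\mathrm{Def}(a,x)\;=\;a\subseteq x\ \vee\ \neg\exists z\,(a\subseteq z\wedge x\subseteq z)$$
holds. With $a$ ranging over atoms and $u,v$ over full instances, consider the FOIL query
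$$\begin{aligned}\mathrm{Equiv}(x,y)\;=\;&\forall a\,\big(\mathrm{Def}(a,x)\leftrightarrow\mathrm{Def}(a,y)\big)\ \wedge\\&\forall u\supseteq x\ \forall v\supseteq y\,\Big[\forall a\,\big(\mathrm{Def}(a,x)\vee(a\subseteq u\leftrightarrow a\subseteq v)\big)\to\big(\mathrm{Pos}(u)\leftrightarrow\mathrm{Pos}(v)\big)\Big].\end{aligned}$$
It says that $x$ and $y$ fix the same features and leave the same function of the other features. It is tractable over decision trees, by comparing pairs of leaves, and over OBDDs [6].

**Cardinalities.** Write $x\approx y$ if $x$ and $y$ define equally many features. This relation is definable in $\mathrm{FOIL}^\mu$: start from the pair of empty partial instances, and repeatedly define one more feature on each side (compare [9]). In particular, minimum sufficient reasons are expressible.

**SHAP scores.** The fraction of positive completions of $y$ is the term
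$$E(y)=\sum_z[y\subseteq z\wedge\mathrm{Pos}(z)]\Big/\sum_z[y\subseteq z\wedge\mathrm{Full}(z)].$$
The SHAP score [15] of an atom $a$ of an instance $x$, under the uniform distribution, is
$$\sum_{y\subseteq x,\ a\not\subseteq y}\ \frac{E(y\cup a)-E(y)}{n\cdot\sum_{y'}[\,y'\subseteq x\wedge a\not\subseteq y'\wedge y'\approx y\,]}.$$
Here $n$ is the number of atoms below $x$, and $y\cup a$ is a least upper bound. Thus $\mathrm{FOIL}^{\mu\Sigma}$ can compare SHAP scores and use the comparisons inside other queries.

## 4 Limits to Efficient Evaluation

An arbitrary representation can store precomputed answers, so a lower bound for all classes needs an assumption about circuits. We use the standard one from derandomization [13].

> **(IW)** There are $\varepsilon>0$ and a language decidable in time $2^{O(\ell)}$ that requires circuits of size at least $2^{\varepsilon\ell}$ at every sufficiently large input length $\ell$.

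**Theorem 1.** *Assume (IW). If $\mathrm{FOIL}^\mu$ is tractable over a class $\mathcal C$, then $\mathcal C$ has few orbits.*

The logic has no order on the features, so a model with many orbits might conceivably look highly symmetric to every formula. The main step of the proof excludes this.

**Proposition 1.** *For every $k\ge1$ there is a $\mathrm{FOIL}^\mu$ formula with the following property. Over every model $\mathcal M$, given the all-zero instance as a parameter, it defines a total preorder on $k$-tuples of instances whose classes are exactly the orbits of $\mathrm{Aut}(\mathcal M)$.*

Once the orbits are ordered, a query can use them to run a long computation. The assumption in Theorem 1 cannot be weakened.

**Proposition 2.** *If (IW) is false, then $\mathrm{FOIL}^\mu$ is tractable over some class that does not have few orbits.*

As an example, take the decision lists $x_1\vee(x_2\wedge(x_3\vee\cdots))$. For $n\ge3$, only the first feature can force the output. By induction, a symmetry can only exchange the last two features, so $\mathrm{orb}_1\ge2^{n-1}$. These functions have complete OBDDs of width 3, and hence FOIL is tractable over them [2]. By Theorem 1, no polynomial-size representation of them makes $\mathrm{FOIL}^\mu$ tractable.

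## 5 Tractable Classes

### 5.1 An additive structure forced by symmetry

A *pooling* of $\mathcal M$ partitions the features into *pools*. Pool $j$ is arranged as a matrix with $t_j$ rows and $s_j\le t_j$ columns, and comes with a group $L_j\le\mathrm{Sym}(s_j)$. Permuting the rows of a pool must preserve the model, and so must applying an element of $L_j$ to any single row of pool $j$. These operations generate the *group of the pooling*,
$$W=\prod_j L_j\wr\mathrm{Sym}(t_j)\ \le\ \mathrm{Aut}(\mathcal M).$$
Equivalently, the model can be written as
$$\mathcal M(\mathbf e)=\theta\Big(\sum_j\ \sum_{\text{rows }\rho\text{ of pool }j}g_j(\mathbf e[\rho])\Big),\tag{2}$$
where $g_j$ is a one-hot encoding of $j$ together with the $L_j$-orbit of its argument, and $\theta$ is arbitrary. Counting multisets gives
$$\mathrm{orb}_k(W)=\prod_j\binom{t_j+\mathrm{orb}_k(L_j)-1}{t_j}.\tag{3}$$
Every model has a trivial pooling into $1\times1$ matrices. The next theorem gives one that accounts for essentially all of its symmetry.

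**Theorem 2.** *Every model $\mathcal M$ has a pooling whose group $W$ satisfies, for all $k$,*
$$\mathrm{orb}_k(\mathcal M)\le\mathrm{orb}_k(W)\le\mathrm{orb}_{k+16}(\mathcal M).$$

A class therefore has few orbits if and only if its models have poolings for which (3) is polynomial for each $k$. In that case the sum in (2) takes polynomially many values, and $\sum_js_j=O(\log|\mathcal M|)$ by inequality (5) in the appendix.

### 5.2 Evaluation without knowing the symmetries

**Theorem 3.** *For every $\mathrm{FOIL}^{\mu\Sigma}$ formula $\varphi$ there are a number $k$ and a deterministic algorithm that evaluates $\varphi$ over any model $\mathcal M$ in time polynomial in $n$ and $\mathrm{orb}_k(\mathcal M)$. The algorithm accesses $\mathcal M$ only through oracles for $\mathrm{Pos}$ and $\mathrm{Equiv}$.*

The rows of a pooling may have unbounded length, so we cannot afford to try all candidate rows. The algorithm instead searches modulo the symmetries it has already found. We prove that, until it has found all of $W$, some missing symmetry is within reach of a polynomial search.

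### 5.3 The characterization

Theorems 1 and 3 together give our main result.

**Theorem 4.** *Assume (IW). For every class $\mathcal C$ of models, the following are equivalent:*

*(a) $\mathrm{FOIL}^{\mu\Sigma}$ is tractable over $\mathcal C$;*

*(b) $\mathrm{FOIL}^{\mu}$ is tractable over $\mathcal C$;*

*(c) $\mathcal C$ has few orbits, and $\mathrm{Pos}$ and $\mathrm{Equiv}$ are tractable over $\mathcal C$.*

*Only the implication from (b) to (c) uses (IW).*

**Corollary 1.** *Assume (IW). Either logic is tractable over a class of decision trees or OBDDs if and only if the class has few orbits.*

Condition (c) also holds for some non-symbolic models. Take feed-forward ReLU networks of any depth whose first weight matrix has at most $q$ distinct columns, for a fixed $q$. Features with equal columns are interchangeable, so $\mathrm{orb}_k\le(n+1)^{q2^k}$, and $\mathrm{Equiv}$ is decided by trying all vectors of $q$ counts. Interchangeable features are not necessary, however. A majority vote over disjoint rules $x_i\wedge\neg y_i$ also satisfies (c).

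The query $\mathrm{Equiv}$ cannot be dropped from (c) unless $\mathrm{NP}=\mathrm{RP}$. Nor can it be replaced by the tests $\mathrm{AllPos}$ and $\mathrm{AllNeg}$ of [2, 4], which ask whether all completions of a partial instance are positive, or all negative. To see this, take the circuits $x_1\oplus\dots\oplus x_n\oplus C$, where $C$ has at most one satisfying assignment. This class has few orbits. Both tests are tractable, since they fail whenever two features are undefined. But the FOIL query "some two instances at Hamming distance one have the same class" decides whether $C$ is satisfiable, which is NP-hard under randomized reductions [19].

## 6 Final Remarks and Future Work

Once an interpretability language has unrestricted recursion, it is tractable only over additive models of the form (2). Better compilation cannot change this, because the number of orbits depends only on the function computed. Counting, on the other hand, can then be added without losing any tractable class. For less symmetric models, syntactic restrictions such as those of [3, 4] are unavoidable.

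We have not characterized tractability for FOIL itself, and decision lists show that the answer there is different. It would also be interesting to know whether counting without recursion already forces few orbits. Finally, our exponents are large, and making the search for symmetries practical is a separate problem.

## References

[1] S. Abiteboul and V. Vianu. Computing with first-order logic. *J. Comput. Syst. Sci.*, 50(2), 1995.

[2] M. Arenas, D. Baez, P. Barceló, J. Pérez, and B. Subercaseaux. Foundations of symbolic languages for model interpretability. In *NeurIPS*, 2021.

[3] M. Arenas, P. Barceló, D. Bustamante, J. Caraball, and B. Subercaseaux. A uniform language to explain decision trees. In *KR*, 2024. arXiv:2310.11636.

[4] M. Arenas, P. Barceló, D. Bustamante, J. Caraball, M. A. Schild, and B. Subercaseaux. ExplAIner: A declarative query language for explaining classification models. arXiv:2607.06407, 2026.

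[5] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.

[6] R. E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Trans. Comput.*, 35(8), 1986.

[7] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4), 1992.

[8] H. Duyan, Z. Halasi, and A. Maróti. A proof of Pyber's base size conjecture. *Adv. Math.*, 331, 2018. arXiv:1611.09487.

[9] F. Ferrarotti, J. Van den Bussche, and J. Virtema. Expressivity within second-order transitive-closure logic. In *CSL*, 2018.

[10] M. Grohe. Query languages for machine-learning models. arXiv:2601.09381, 2026.

[11] N. Immerman. Relational queries computable in polynomial time. *Inf. Control*, 68, 1986.

[12] N. Immerman and E. Lander. Describing graphs: A first-order approach to graph canonization. In *Complexity Theory Retrospective*. Springer, 1990.

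[13] R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In *STOC*, 1997.

[14] E. M. Luks. Hypergraph isomorphism and structural equivalence of Boolean functions. In *STOC*, 1999.

[15] S. M. Lundberg and S. Lee. A unified approach to interpreting model predictions. In *NIPS*, 2017.

[16] M. Niepert and G. Van den Broeck. Tractability through exchangeability: A new perspective on efficient probabilistic inference. In *AAAI*, 2014.

[17] B. Schmalz. The $t$-designs with prescribed automorphism group, new simple 6-designs. *J. Combin. Des.*, 1, 1993.

[18] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[19] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.

[20] M. Y. Vardi. The complexity of relational query languages. In *STOC*, 1982.

# Appendix

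**Organization.** Section A proves a coloring lemma that both directions of Theorem 4 need. Section B proves Proposition 1, and Section C proves Theorem 1 and Proposition 2. Sections D and E prove Theorems 2 and 3, and do not depend on Sections B and C.

## A Colorings with tree-like stabilizers

We define *tree groups* inductively. The domain of a tree group is partitioned into fixed points and *families*. A family consists of $t\ge3$ copies, called *cells*, of a nonempty set that carries a tree group $L$. The group is the direct product, over the families, of the groups $L\wr\mathrm{Sym}(t)$. In particular, every trivial group is a tree group.

We use the following result, whose proof relies on the classification of finite simple groups.

**Fact** ([8, Theorem 2.8]). *Let $N\trianglelefteq G\le\mathrm{Sym}(B)$ be transitive groups on a finite set, where $N$ is a direct product of isomorphic simple groups. Then $G$ contains $\mathrm{Alt}(B)$, or some coloring of $B$ with 12 colors has trivial stabilizer in $G$.*

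To make the induction work, we allow points with more than two states. Let every point $v$ of a finite set $V$ have a *sort*, and let every sort have a finite nonempty set of *states*. Write $a_v$ for the number of states of $v$. Let $F$ be any function on the assignments of states to points.

**Lemma 1.** *Let $G$ be the group of sort-preserving permutations of $V$ that preserve $F$. There is a coloring $P$, with $P(v)\in\{1,\dots,1152\,a_v\}$, such that $G_P$ is a tree group.*

*Proof.* We use induction on $|V|$, and may assume $G\neq1$.

**Step 1: choosing blocks.** We find a nonempty $G$-invariant collection of disjoint sets, called *blocks*, and a coloring $\delta$ of their points with 12 colors. Each block consists of a set $\Phi$ and a matrix with $u\ge0$ rows, such that:

(i) $|\Phi|\ge2$ if $u=0$, and $|\Phi|\ge1$ otherwise;

(ii) an element of $G_\delta$ that preserves the block fixes $\Phi$ pointwise and acts on the matrix as a row permutation, keeping each point in its column;

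(iii) the points of a column have the same sort and $\delta$-color, and every even row permutation, extended by the identity, belongs to $G_\delta$.

Let $N=N_1\times\dots\times N_r$ be a minimal normal subgroup of $G$, with isomorphic simple factors. The group $G$ permutes the orbits of $N$.

Suppose first that some $N$-orbit $B$ with $|B|\ge2$ has a 12-coloring such that every element of $G$ preserving $B$ and the coloring is the identity on $B$. Take the $G$-images of $B$ as blocks, give each such a coloring, and put $u=0$.

Otherwise, by the Fact, every nontrivial $N$-orbit has at least 13 points and $N$ induces the alternating group on it. Hence $N_i\cong\mathrm{Alt}(t)$ for some $t\ge13$, and exactly one factor acts on each nontrivial orbit. All nontrivial actions of $\mathrm{Alt}(t)$ on $t$ points are equivalent, so the points moved by $N_i$ form a $t\times m$ matrix. Its columns are the orbits of $N_i$, and its rows are the sets of points with equal stabilizers in $N_i$. These matrices are disjoint, and $G$ permutes them transitively, respecting rows and columns.

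As in [8], let $\delta$ be 1 at row $p$ and column $q$ if $p\le q$, and 0 otherwise.

- If $m\ge t$, the rows of a matrix have different numbers of ones. Take the columns as blocks, with $u=0$.
- If $m<t$, the columns of a matrix have different numbers of ones. So do the first $m$ rows, which are exactly the rows containing a one. Take the matrices as blocks, with $\Phi$ the first $m$ rows and $u=t-m$.

Properties (i)–(iii) hold in every case.

**Step 2: states and colorings of a block.** In each $G_\delta$-orbit of blocks, choose one block and identify the others with it by elements of $G_\delta$. Consider a chosen block. Let $A$ be the number of state assignments to one row, with $A=1$ if $u=0$. Let $Q$ be the group of all row permutations if $u>A$, and the group of even ones otherwise.

Then $Q\le G_\delta$. Indeed, if $u>A$, every assignment has two equal rows. On that assignment an odd row permutation acts like an even one, so it preserves the value of $F$.

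The number $a'$ of $Q$-orbits of state assignments to the block satisfies
$$a'\le 2\binom{A+u-1}{u}\prod_{v\in\Phi}a_v .$$

Since $1152=12\cdot2\cdot48$, we can view the color of a block point $v$ as a triple: $\delta(v)$, a flag bit, and one of $48a_v$ *free colors*. We form a list of colorings of the block as follows. The free colors on $\Phi$ are arbitrary. If $u\geq 1$, fix $48A$ patterns of free colors for a row, and color the matrix in one of these ways:

- If $u\le A$, choose a set of $u$ patterns and place them in sorted order.
- If $u>A$, choose a multiset of $u$ patterns and place them in sorted order. Whenever a pattern occurs exactly twice, set the flags on its second occurrence.

All other flags are zero. The number of choices for the matrix, divided by $\binom{A+u-1}{u}$, is respectively
$$\prod_{i=0}^{u-1}\frac{48A-i}{A+i}\qquad\text{or}\qquad\prod_{i=0}^{u-1}\frac{48A+i}{A+i}.$$
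In both products the first factor is 48 and the others are at least 1. By (i), the list has at least $48^2a'/2=1152\,a'$ members.

No row permutation carries one member of the list to another. The row permutations that preserve a member $\gamma$ form a group $Y_\gamma\le Q$. It is a possibly empty product of symmetric groups, each permuting at least three rows, and hence it is a tree group.

**Step 3: contraction.** Replace each block by one point. Its sort is its $G_\delta$-orbit, and its states are the $Q$-orbits from Step 2. Since $Q\le G_\delta$, the function $F$ induces a function $F'$ on this smaller set. By induction there is a coloring $P'$ whose stabilizer $H$, in the group of $F'$, is a tree group.

Let $P$ agree with $P'$ outside the blocks, and color each block $B$ by member number $P'(B)$ of its list. Every $h\in H$ lifts, through the identifications, to a permutation of $V$ that preserves sorts, $F$ and $P$. The group $Y_\gamma$ of each block also lies in $G_P$.

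Conversely, let $g\in G_P$, so that $g\in G_\delta$. By (ii), under the identifications $g$ maps each block to its image by a row permutation. The two blocks must therefore carry the same list member $\gamma$, and the row permutation lies in $Y_\gamma\le Q$. Hence $g$ induces a permutation that preserves sorts, $F'$ and $P'$. It follows that $g$ is the product of the lift of an element of $H$ with elements of the groups $Y_\gamma$.

Thus $G_P$ arises from $H$ by substituting tree groups for points, with the same group throughout each orbit. By induction on the definition of $H$, it is a tree group. ∎

A function on pairs of subsets has four states per point, and $4\cdot1152\le2^{13}$. Writing colors in binary gives the form that we use below.

**Lemma 2.** *If $F$ is a function on subsets of $S$, or on pairs of subsets of $S$, then $\mathrm{Aut}(F)_{\bar P}$ is a tree group for some tuple $\bar P$ of 13 subsets of $S$.*

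## B Proof of Proposition 1

**Conventions.** Given the all-zero instance, features are the atoms below it and sets of features are full instances. Membership is definable in FOIL. The numbers $0,\dots,n$ are represented by sets up to equal cardinality, and polynomially bounded numbers by tuples of these. So $\mathrm{FOIL}^\mu$ can quantify over sets and count features. By recursion, it can also compute the rank of a class in a definable total preorder with polynomially many classes.

"Definable" will mean definable by one formula for all models. A collection of objects is definable if its members are defined by fixed formulas as a tuple of parameters ranges over a definable set.

**Frames and codes.** A *frame* $T$ on $S\subseteq V$ is a chain $E_0\supseteq\dots\supseteq E_n$ of equivalence relations on $S$, with $E_0=S\times S$, together with a coloring of $S$ by numbers. We view it as a tree whose inner nodes are the classes at each level and whose leaves are the points.

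For a tuple $\bar X$ of subsets of $S$, we define a string $\mathrm{code}(T,\bar X)$ by the usual bottom-up procedure for trees [12]. The type of a leaf consists of its color and its memberships in $\bar X$. The type of an inner node records, for each type one level below, how many of its points lie in children of that type. At each level we sort the types that occur, and refer to them by rank. The code lists the sorted types of all levels.

Two codes are equal exactly when there is an isomorphism between the frames that matches the tuples. The procedure only counts features and compares vectors of numbers. Hence codes and their lexicographic order are definable.

**Sound frames.** An *object* on $S$ is a function $F$ from pairs of subsets of $S$ to numbers. A Boolean function on subsets is an object that ignores its second argument. A matrix on $S\times S$ is an object that takes a default value except on pairs of singletons.

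A frame $T$ is *sound* for $F$ if $\mathrm{Aut}(T)\le\mathrm{Aut}(F)$. This is definable, since it says that pairs of sets with equal codes have equal values.

**Lemma 3.** *Let $\mathcal T$ be a nonempty, $\mathrm{Aut}(F)$-invariant collection of frames that are sound for $F$. For each $k$, one can define from $F$ and $\mathcal T$ a total preorder on $k$-tuples of subsets of $S$ whose classes are the orbits of $\mathrm{Aut}(F)$.*

*Proof.* Let $\mathrm{table}(T)$ be the set of all entries $(\mathrm{code}(T,\bar U),F(\bar U))$, where $\bar U$ ranges over pairs of sets. Compare two tables by asking which contains the least entry of their symmetric difference. Put
$$\mathrm{key}(\bar X)=\min_{T\in\mathcal T}\big(\mathrm{table}(T),\mathrm{code}(T,\bar X)\big).$$
Keys can be compared by quantifying over frames and sets. By invariance of $\mathcal T$, tuples in the same orbit have equal keys.

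Conversely, suppose that $\bar X$ and $\bar Y$ have the same key, attained at $T$ and $T'$. There is an isomorphism $g:T\to T'$ with $g\bar X=\bar Y$. For every pair $\bar U$ we have $\mathrm{code}(T',g\bar U)=\mathrm{code}(T,\bar U)$. By soundness, the common table gives only one value to each code, so $F(g\bar U)=F(\bar U)$. Hence $g\in\mathrm{Aut}(F)$. ∎

We will build sound frames by induction on $S$. Each step combines earlier frames, which increases the number of parameters. The next lemma brings this number back to 13, so that a relation of fixed arity can hold the result.

**Lemma 4.** *Under the hypotheses of Lemma 3, one can define a nonempty collection $\mathrm{Reduce}(F,\mathcal T)$ of frames that are sound for $F$, indexed by tuples of 13 subsets of $S$. The construction commutes with isomorphisms.*

*Proof.* Fix a 13-tuple $\bar P$. Let $D(u,v)$ be the rank of $\mathrm{key}(\bar P,\{u\},\{v\})$ among the keys obtained as $u$ and $v$ vary. Then $D$ labels the orbits of $H=\mathrm{Aut}(F)_{\bar P}$ on pairs of points.

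We define a frame $T_{\bar P}$. The color of $u$ is $D(u,u)$. The relation $E_{i+1}$ is generated by the pairs $(u,v)$ that lie in a common class $U$ of $E_i$ and satisfy
$$2\,\big|\{w\in U:D(u,w)=D(u,v)\}\big|<\big|\{w\in U:D(w,w)=D(v,v)\}\big|.\tag{4}$$
Let $\mathrm{Reduce}(F,\mathcal T)$ consist of those frames $T_{\bar P}$ that are sound. By Lemma 2, it suffices to show that $\mathrm{Aut}(T_{\bar P})=H$ when $H$ is a tree group.

Let $U$ be $S$ or a cell of $H$ at any depth. An element of $H$ that sends a point of $U$ into $U$ preserves $U$. So, in the tree group on $U$, the two sets in (4) are the orbit of $v$ under the stabilizer of $u$ and the whole orbit of $v$. Their ratio is:

- at most $1/3$, if $u$ and $v$ lie in the same cell of a family of $U$;
- at least $2/3$, if they lie in different cells of one family;
- equal to 1 in all other cases.

Thus (4) splits $U$ into its fixed points and its cells, and the frame reproduces the decomposition of $H$.

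Clearly $H\le\mathrm{Aut}(T_{\bar P})$. For the converse, note that distinct families and fixed points of $U$ have disjoint sets of colors. An automorphism of the subtree on $U$ therefore fixes the fixed points and permutes the cells within each family. After composing it with an element of the tree group, we may assume that it preserves every cell. Induction on the cells finishes the proof. ∎

We now define a nonempty collection $\mathrm{Fr}(F)$ of sound frames, first for matrices and then for Boolean functions. On the empty set it consists of the empty frame. To *attach* a point to a frame means to give it a new color and make it a singleton class of every $E_i$ with $i\ge1$.

**Matrices.** Let $D$ be a matrix on $S$. Take any $v\in S$ and any $T\in\mathrm{Fr}(D|_{S\setminus\{v\}})$. Refine the color of each point $u$ by the pair $(D(u,v),D(v,u))$, and attach $v$. An automorphism of the resulting frame fixes $v$ and preserves every entry of $D$, so the frame is sound. Let $\mathcal T$ be the collection of all frames obtained in this way, and put $\mathrm{Fr}(D)=\mathrm{Reduce}(D,\mathcal T)$.

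**Boolean functions.** Let $f$ be a function on the subsets of $S$. Take any $v\in S$, any $T_0\in\mathrm{Fr}(f|_{v=0})$, and any $T_1\in\mathrm{Fr}(f|_{v=1})$. Form the matrix $D$ on $S\setminus\{v\}$ whose entry at $(u,w)$ records, for both frames, the color of $u$ and the last level at which $u$ and $w$ are equivalent. Then $\mathrm{Aut}(D)=\mathrm{Aut}(T_0)\cap\mathrm{Aut}(T_1)$.

Every member of $\mathrm{Fr}(D)$ is therefore sound for both restrictions, and attaching $v$ to it gives a frame that is sound for $f$. Let $\mathcal T$ be the collection of all frames obtained in this way, and put $\mathrm{Fr}(f)=\mathrm{Reduce}(f,\mathcal T)$.

Both constructions range over all choices, so by induction they commute with isomorphisms of objects. Each collection $\mathcal T$ is thus invariant, as Lemma 4 requires.

**Definability.** For a definable matrix $D$, a simultaneous fixed point stores $\mathrm{Fr}(D|_S)$ for all $S$. Its relations record that $S$ is finished, which indices $\bar P$ are valid for $S$, and the colors and equivalences of the frame indexed by $(S,\bar P)$. A set is processed once all its proper subsets are finished. By Lemma 4, the arities are fixed and the stored colors are at most $n^2$.

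A second fixed point of the same kind stores $\mathrm{Fr}$ for all restrictions $X\mapsto\mathcal M(X\cup Z)$, where $X\subseteq S$ and $Z\subseteq V\setminus S$. It is indexed by $(S,Z,\bar P)$ and uses the first fixed point as a subformula. Hence $\mathrm{Fr}(\mathcal M)$ is definable, and Lemma 3 gives Proposition 1. ∎

## C Proof of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Let $K$ be the language given by (IW), and fix $k\ge1$. For $\mathcal M\in\mathcal C$, put $N=\mathrm{orb}_k(\mathcal M)$ and $\ell=\lfloor\log N\rfloor\le kn$. Proposition 1 gives each $k$-tuple of sets a rank in $\{0,\dots,N-1\}$.

The Immerman–Vardi theorem [11, 20] says that fixed-point logic defines every polynomial-time relation on an ordered finite structure. We apply it to the ordered set of orbits, replacing variables by $k$-tuples and equality by membership in the same orbit. This gives $\mathrm{FOIL}^\mu$ formulas for the following queries:

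- $\mathrm{Acc}(\bar X)$: the rank of $\bar X$ is below $2^\ell$, and its $\ell$-bit expansion belongs to $K$.
- $\mathrm{Next}_b(\bar X,\bar Z,U)$, for $b\in\{0,1\}$: there is a $\bar Y$ with $\mathrm{rank}(\bar Y)=2\,\mathrm{rank}(\bar X)+b$ and $Y_i\cap U=Z_i$ for all $i$.

These three queries are tractable over $\mathcal C$ by hypothesis. We use them to build a circuit for $K$ on inputs of length $\ell$.

Hardwire $\mathcal M$ and a tuple $\bar X$ of rank 0. Read the input from its most significant bit. On bit $b$, replace $\bar X$ by a tuple of rank $2\,\mathrm{rank}(\bar X)+b$, which exists because $2^\ell\le N$. To find it, add the features to $U$ one at a time, and test the $2^k$ possible memberships of each new feature with $\mathrm{Next}_b$. After the last bit, output $\mathrm{Acc}(\bar X)$.

The circuit has size at most $|\mathcal M|^c$, where $c$ depends only on $k$ and $\mathcal C$. By (IW), either $\ell$ is bounded or $2^{\varepsilon\ell}\le|\mathcal M|^c$. Since $N<2^{\ell+1}$, the number $N$ is polynomial in $|\mathcal M|$. ∎

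*Proof of Proposition 2.* Let $K$ consist of the arbitrarily padded triples $(A,w,1^j)$ such that the machine $A$ accepts $w$ within $2^j$ steps. It is decidable in time $2^{O(\ell)}$. If (IW) fails, then for every $i$ there is a length $\ell_i\ge i^2$ at which $K$ has a circuit $C_i$ of size at most $2^{\ell_i/i^2}$.

Let $\mathcal M_i$ be the decision list of Section 4 on $n_i=\lfloor\ell_i/i\rfloor$ features, represented by the pair $(n_i,C_i)$. Then $|\mathcal M_i|=2^{o(n_i)}$ and $\mathrm{orb}_1(\mathcal M_i)\ge2^{n_i-1}$. So the class of these models does not have few orbits.

A fixed query on these decision lists can be decided from $n$ and its arguments in time $2^{O(n)}$. It therefore reduces to an instance of $K$ of length $O(n)$. For all but finitely many $i$, this instance can be padded to length $\ell_i$ and decided by $C_i$. ∎

## D Proof of Theorem 2

Call a family *tall* if it has $t$ cells of size $s$ with $t\ge s$. For a tree group $H$, define $H^*\le H$ inductively. Keep the factor $L\wr\mathrm{Sym}(t)$ of every tall family, and replace each other such factor by $(L^*)^t$.

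If $H\le\mathrm{Aut}(\mathcal M)$, then $H^*$ is the group of a pooling. Its pools are the tall families at which the induction stops, with cells as rows, together with the fixed points that it reaches.

**Claim.** *If $H$ is a tree group on $m$ points, there are at least $(m+1)^3$ triples of sets, in different $H$-orbits, whose stabilizers in $H$ are contained in $H^*$.*

*Proof.* We use induction on $m$. The counts multiply over direct factors, and $(m_1+1)(m_2+1)\ge m_1+m_2+1$. So it suffices to treat a single fixed point or family.

For a fixed point or a tall family, every triple qualifies, and the three cardinalities distinguish $(m+1)^3$ orbits.

Now let $3\le t<s$. Give the $t$ cells qualifying triples from $t$ different $L$-orbits. The stabilizer preserves each cell and acts on it within $L^*$. Different sets of $L$-orbits give different $H$-orbits, and their number is at least
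$$\binom{(s+1)^3}{t}\ge\Big(\frac{(s+1)^3}{t}\Big)^t\ge(s+1)^6\ge(st+1)^3.\qquad∎$$

Let $G=\mathrm{Aut}(\mathcal M)$. Lemma 2 gives 13 sets $\bar P$ such that $H=G_{\bar P}$ is a tree group. The claim gives three more sets $\bar Q$ with $G_{\bar P,\bar Q}\le H^*\le G$. By (1), the group $W=H^*$ satisfies Theorem 2. ∎

## E Proof of Theorem 3

For a permutation group given by generators, the following take polynomial time [18]: testing membership, computing the order, computing point orbits with transversals, computing point stabilizers, and reducing the generating set to polynomial size. The next lemma is the method of Schmalz [17]. We include a proof to make its cost explicit.

**Lemma 5.** *Let $H\le\mathrm{Sym}(\Omega)$ be given by generators. For $r=0,1,\dots$ in turn, one can list a representative of each orbit of sets of size $r$, together with its stabilizer. Given a set of a size already treated, one can find an element of $H$ that maps it to its representative. Each new level, and each such lookup, takes time polynomial in $|\Omega|$ and the number of representatives listed so far.*

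*Proof.* Level 0 is trivial. Suppose that level $r$ is done. A *flag* is a pair $(R,y)$, where $R$ is a representative of size $r$ and $y$ is the least point of an $H_R$-orbit outside $R$. Every pair $(X,x)$ with $|X|=r$ and $x\notin X$ is in the orbit of exactly one flag. One lookup at level $r$, followed by an element of $H_R$, maps it there.

For each flag $(R,y)$, let $Y=R\cup\{y\}$. For each $z\in Y$, find an element $h_z$ that maps $(Y\setminus\{z\},z)$ to a flag. The least flag $(R',y')$ obtained in this way depends only on the orbit of $Y$. Declare $R'\cup\{y'\}$ to be the representative, and store the corresponding $h_z$ with $(R,y)$.

When $(R,y)$ is itself this least flag, $H_Y$ is generated by $H_{R,y}$ and the elements $h_z$ that lead to $(R,y)$. A lookup at level $r+1$ removes one point, maps the resulting pair to a flag, and applies the stored element. ∎

**Lemma 6.** *For every $\mathrm{FOIL}^{\mu\Sigma}$ formula $\varphi$ there is a $q\geq 2$ such that, given generators of any $H\le\mathrm{Aut}(\mathcal M)$ and an oracle for $\mathrm{Pos}$, one can evaluate $\varphi$ in time polynomial in $n$ and $\mathrm{orb}_q(H)$.*

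*Proof.* Rename the variables apart, and make the parameters of each fixed point additional arguments of its relation. Let $q$ be twice the number of variables, which we may assume is positive. An assignment of partial instances to the variables is then a $q$-tuple of sets, that is, a subset of $V\times\{1,\dots,q\}$. Apply Lemma 5 to this ground set. The stabilizers also give the sizes of all orbits.

Every subformula, term and fixed-point stage is $H$-invariant, so we tabulate it on representatives only. Atomic formulas, connectives and arithmetic are immediate.

For a variable $x$ and an assignment $\alpha$, let $\alpha^-$ be $\alpha$ with $x$ reset to $\bot^n$. To evaluate $\exists x$ at $\alpha$, inspect the representatives $\beta$ for which $\beta^-$ is in the orbit of $\alpha^-$. To evaluate $\sum_x$, add their values with weights $|H\beta|/|H\alpha^-|$. This weight is the number of values of $x$ that extend $\alpha^-$ to a member of the orbit $H\beta$.

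A fixed point stabilizes after at most $\mathrm{orb}_q(H)$ stages. Terms have fixed nesting depth, so all rational values have polynomial length. ∎

**The search.** Given a budget $b$, start with $H=1$ and repeat the following steps.

1. Using Lemma 5, find the largest $r\le n$ such that $r!\,2^r\le b$ and $H$ has at most $b$ orbits on sets of size at most $r$.
2. For every representative $R$ of size at most $r$ and every $g\in\mathrm{Sym}(R)$, test whether $g\in\mathrm{Aut}(\mathcal M)$. This holds exactly when $\mathrm{Equiv}(\mathbf e,g\mathbf e)$ holds for all partial instances $\mathbf e$ defined precisely on $R$.
3. If some $g\notin H$ passes the test, add it to the generators of $H$. Otherwise stop.

Each addition at least doubles $|H|$, so the search takes time polynomial in $n$ and $b$. We always have $H\le\mathrm{Aut}(\mathcal M)$.

**Lemma 7.** *Let $W$ be the group of any pooling of $\mathcal M$, and let $N=\mathrm{orb}_2(W)$. If $b\ge N^{12}$, then the search ends with $W\le H$.*

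*Proof.* We first show that, for all $j$,
$$2^{\sum_i s_i}\le N,\qquad s_j^{\,s_j}\le N,\qquad t_j^{\,s_j}\le N^2.\tag{5}$$
Cardinalities are invariant, so $\mathrm{orb}_k(L_j)\ge(s_j+1)^k$. Equation (3) with $k=1$ gives
$$N\ge\mathrm{orb}_1(W)\ge\prod_i\binom{t_i+s_i}{s_i}\ge\prod_i(1+t_i/s_i)^{s_i}.$$
Since $t_i\ge s_i$, this proves the first inequality. It also gives $(t_j/s_j)^{s_j}\le N$. Equation (3) with $k=2$, again using $t_j\ge s_j$, gives $N\ge\binom{s_j+s_j^2}{s_j}\ge s_j^{\,s_j}$. Multiplying the last two bounds proves the third inequality.

Suppose that the search ends with $W\not\le H$. Let $J$ be the set of pools whose factor $L_j\wr\mathrm{Sym}(t_j)$ is not contained in $H$, and put
$$s=\min_{j\in J}s_j,\qquad t=\max_{j\in J}t_j\ge s.$$
Each factor is generated by exchanges of two rows and by permutations within one row. Hence some $g\in W\setminus H$ moves at most $2s$ features.

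Let $U$ consist of all pools in $J$, together with the first $2s$ rows of every other pool (or all its rows, if it has fewer). The group $H$ permutes the rows of these other pools freely, so it can move every set of at most $2s$ features into $U$. By (5), $|U|\le2t\sum_is_i\le2t\log N$. The number of $H$-orbits on such sets is therefore at most
$$(|U|+1)^{2s}\le(3t\log N)^{2s}.$$
We bound the three factors using (5).

- We have $3^s\le 4^s\le N^2$.
- A pool in $J$ with $t$ rows has at least $s$ columns, so $t^s\le N^2$.
- Put $x=\sqrt{\log N}\ge 1$. If $s\ge x$, then $(\log N)^s\le s^{2s}\le N^2$. Otherwise $(\log N)^s\le x^{2x}\le2^{2x^2}=N^2$.

So there are at most $N^{12}\le b$ such orbits. Moreover, $(2s)!\,2^{2s}\le16^ss^{2s}\le N^6\le b$.

It follows that, in the last round, $r$ was at least the number of features moved by $g$. Some $H$-conjugate of $g$ is supported on a representative, and was therefore tested. This conjugate lies in $\mathrm{Aut}(\mathcal M)\setminus H$, so the search could not have stopped. ∎

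**The algorithm.** Let $q$ be given by Lemma 6. For $b=1,2,4,\dots$, run the search and then begin listing the orbits of $H$ on $q$-tuples of sets. If more than $b$ appear, move on to the next budget. Otherwise evaluate $\varphi$ by Lemma 6. The answer is correct because $H\le\mathrm{Aut}(\mathcal M)$.

Let $W$ be given by Theorem 2, and put $k=q+16$. By Lemma 7, the algorithm stops as soon as $b\ge\max\{\mathrm{orb}_2(W)^{12},\mathrm{orb}_q(W)\}$, and this maximum is at most $\mathrm{orb}_k(\mathcal M)^{12}$. The total time is thus polynomial in $n$ and $\mathrm{orb}_k(\mathcal M)$, which proves Theorem 3. ∎
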